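# Oblivious versus Non-Oblivious Local Search on Random MAX-SAT Formulas with Long Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pankratov and Borodin asked how well deterministic local search performs on random MAX-SAT formulas, and why non-oblivious local search is a good way to initialize tabu search. We study weighted formulas whose clause lengths are fixed multiples of a large $k$, at densities from just above the algorithmic barrier to beyond the satisfiability threshold. In the first part of the paper we determine, to leading order, the weight left unsatisfied by best-improvement local search. The result holds for every *light* potential, a class that contains the objective, its bounded reweightings by clause type, and the potential of Khanna et al. The search is assumed to stop once the best gain falls below a slowly vanishing fraction of the early gains. The same value describes tabu search for up to $(n/k)(\ln k)^{1/4}$ flips. In the second part we find the best light potential, which is logarithmic in the ratio of clause weight to clause length. With weights uniform in $\{1,\dots,W\}$, oblivious search leaves more weight unsatisfied than this potential does, by a factor that tends to $1+\frac12+\dots+\frac1W$ at the barrier. At high density the potential of Khanna et al. is asymptotically the best light potential. On suitable mixtures of lengths, its advantage over a random assignment exceeds that of oblivious search by an arbitrarily large factor. In these cases, non-oblivious search followed by oblivious or tabu search is better still.

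## 1 Introduction

Local search is the standard practical method for large instances of MAX-SAT. Its *oblivious* form repeatedly flips the variable that most increases the satisfied weight. Its *non-oblivious* form is guided by a different function, called a potential. Khanna, Motwani, Sudan and Vazirani [12] showed that a suitable potential improves the worst-case guarantee. The improved guarantee, however, is just the expected value of a random assignment. It says nothing about which method to prefer on a typical formula, where both do better.

Pankratov and Borodin [15] compared these methods experimentally and asked for corresponding theorems. In particular, they asked what ratio any of the deterministic methods achieves on random formulas near the threshold, or above the densities at which algorithms find satisfying assignments. They also asked why a non-oblivious start helps tabu search. The difficulty is that best-improvement search inspects every variable at every step and may flip a variable many times. The usual method of exposing the formula as the algorithm runs therefore does not apply directly.

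In the first part of this paper we solve the problem for long clauses, under a stopping rule. Suppose that a variable lies in about $\lambda\ln k$ unsatisfied clauses at the start, where $1<\lambda_0\le\lambda\le k$, and that a share $\pi_r$ of them belong to class $r$. Suppose that the potential charges $v_r$ for an unsatisfied clause of class $r$ and very little for a satisfied one. Then the search multiplies the number of unsatisfied clauses of class $r$ by
$$e^{-2\beta v_r}+o(\lambda^{-1/2}),\qquad\text{where }\beta>0\text{ solves }\ \lambda\sum_r\pi_r\,(1-e^{-\beta v_r})^2=1. \tag{1}$$

In the second part we use (1) to compare algorithms. If the clauses differ only in weight, or only in length, the objective is not the best guide to its own optimization, and the gap can be any constant factor. We identify the best choice of $v$. At high density it coincides with the choice that Khanna et al. made for worst-case reasons. We also prove that switching to the objective after the non-oblivious phase gives a further strict improvement.

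There are two main restrictions. First, the results are asymptotic in $k$, so they do not explain the experiments of [15] at $k=3$. Second, the analysis covers $(n/k)(\ln k)^{1/4}$ flips. This is the whole run if very small improvements are refused, a device that [15] also suggests for weighted formulas. For oblivious and tabu search without such a rule, we prove that they do at least as well as (1). We do not exclude further progress in longer runs.

## 2 Local Search Algorithms for Random MAX-SAT

### 2.1 Random Formulas

Fix $R$ classes of clauses and a constant $\lambda_0>1$. Class $r$ has a positive integer $a_r$, a weight $w_r>0$ and a share $\pi_r>0$, with $\sum_r\pi_r=1$. Given $k$ and $\lambda\in[\lambda_0,k]$, put
$$k_r=a_rk,\qquad m_r=\lambda\pi_r\,2^{k_r}\,\frac{\ln k}{k_r}\,n .$$
The formula has $n$ variables. For each $r$ it has $\lfloor m_r\rfloor$ independent uniform clauses of weight $w_r$ on $k_r$ distinct variables. The results also hold if only the total number of clauses is fixed and classes are drawn independently, in proportion to the $m_r$. If all $a_r=1$, this is weighted exact MAX-$k$-SAT at density $\lambda2^k\ln k/k$.

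Throughout, $k$ is large, $n$ is large in terms of $k$, and $o(\cdot)$ refers to $k\to\infty$. Implied constants do not depend on $k$, $\lambda$ or $n$. We write
$$L=\ln k,\qquad N=n/k,\qquad \kappa=\lambda^{-1/2},\qquad \sigma=L\sqrt\lambda .$$
Let $U_r(x)$ be the number of class $r$ clauses that the assignment $x$ leaves unsatisfied. Put $\bar U_r=m_r2^{-k_r}=\lambda\pi_rLN/a_r$ and $u_r(x)=U_r(x)/\bar U_r$. The *loss* of $x$ is $\sum_r w_rU_r(x)/\sum_r w_r\bar U_r$. A random assignment has loss about 1.

### 2.2 Oblivious and Non-Oblivious Local Search

A *potential* charges $\varphi_r(j)$ for each class $r$ clause with exactly $j$ true literals. The *gain* of a flip is the resulting decrease in the total charge. Local search flips a variable of largest gain, with ties broken arbitrarily. Typical early gains turn out to be of order $\sigma$. Local search *with cutoff* stops when no gain is at least $\delta\sigma$, where $\delta$ is any function of $k$ with $L^{-1/5}\le\delta=o(1)$.

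Write $v_r=\varphi_r(0)$. A potential is *light* if, for a constant integer $K$ and all $r$,
$$\frac1K\le v_r\le K,\qquad \sum_{j\ge1}\binom{k_r}{j}\varphi_r(j)^2\le \frac Kk,\qquad \sum_{j\ge1}\binom{k_r}{j}|\varphi_r(j)|\le k^K .$$
Oblivious local search (OLS) uses the light potential with $v=w$ and $\varphi_r(j)=0$ for $j\ge1$.

The potential of Khanna et al. rewards the $j$th true literal of a clause of length $\ell$ and weight $w$ by $w\Delta_j$, where
$$\Delta_j=\frac{\Pr[\mathrm{Bin}(\ell,1/2)\ge j]}{\ell\binom{\ell-1}{j-1}} .$$
We have divided their coefficients by $2^\ell$, which preserves their guarantee when lengths are mixed. Indeed, $(\ell-j)\Delta_{j+1}-j\Delta_j=\mathbf 1_{j=0}-2^{-\ell}$. Summing the gains of all flips then shows that a local optimum is at least as good as the average assignment.

This potential is light after shifting and scaling. Normalize the charge to be zero at $j=\lfloor\ell/2\rfloor$, and multiply all charges by $k$. Each charge is then a sum of increments. Bound the largest increment separately, and the others by the second largest. This gives $|\varphi_r(j)|=O(\min(j,\ell-j))/\binom\ell j$ for $0<j<\ell$, and $|\varphi_r(\ell)|=O(1/k)$. The two sums above are therefore $O(1/k)$ and $O(k^2)$, and
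$$v_r=(1+O(1/k))\,w_r/a_r .$$
We call local search with this potential NOLS.

### 2.3 Tabu Search

A sequence of flips is a *greedy walk* if each flip gains at least as much as flipping any variable that has never been flipped and occurs in an unsatisfied clause. Gains may be negative.

Every run of local search is a greedy walk. So is every run of the tabu search of [15], for the oblivious potential and any tenure. Its first stage is OLS, and its aspiration rule picks a variable of largest gain. Its taboo rule maximizes over a set containing all the variables just described. Its least-recently-used rule applies only when there are no such variables.

## 3 Background

Non-oblivious local search is due to Khanna et al. [12] and Alimonti [4]. Worst-case bounds for tabu search appear in [14] and [15]. Battiti and Protasi [5] found experimentally that it pays to follow non-oblivious search by oblivious search.

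Random $k$-SAT is satisfiable up to density $(1+o(1))2^k\ln2$ [3], and its optimum above that density is estimated in [2]. Coja-Oghlan's algorithm [8] finds satisfying assignments up to density $(1-o(1))2^k\ln k/k$, where the solution space shatters [1]. This algorithmic barrier is $\lambda=1$ in our notation. Bresler and Huang [6] proved hardness of finding satisfying assignments for local and low-degree algorithms when $\lambda$ exceeds about $4.911$.

Earlier analyses of local search on random formulas mostly ask whether a satisfying assignment is found. See [13] and [7] for oblivious search on dense or planted formulas, and [9] and [10] for WalkSAT. Explicit MAX-SAT ratios are known for algorithms that set each variable once [11, 17]. The closest analogue of (1) that we know is Sellke's determination of the energy reached by Langevin dynamics in pure spherical spin glasses [16]. We know of no earlier proof that non-oblivious search beats oblivious search on uniformly random formulas.

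Our proof borrows from Achlioptas and Coja-Oghlan [1] the idea of transferring exponentially small probabilities from a planted model. They plant an assignment, whereas we plant a run of the algorithm.

## 4 Average-Case Analysis of Greedy Walks

Naming a new variable to flip costs about $\ln k$ in entropy. We show that a greedy walk always finds a gain so large that its probability is about $1/k$. The first flips of variables therefore use up nearly all the entropy of the walk. In every other respect the formula must look typical, and this determines how many clauses stay unsatisfied.

### 4.1 Preliminaries

Fix a light potential and an initial assignment $x_0$. Write the potential as $\sum_rv_rU_r+Q$, where $Q$ is the charge on satisfied clauses. Put
$$T=L^{1/4},\qquad \varepsilon=L^{-3/8},\qquad \eta=e^{-\varepsilon L},\qquad y_r(x)=(1-u_r(x))/\kappa .$$
The *ball* consists of the assignments within Hamming distance $2TN$ of $x_0$. There are at most $e^{2TLN}$ of them.

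We work in the Poisson model, in which there are $\mathrm{Poisson}(m_r)$ clauses of class $r$ and all literals are independent and uniform. To recover the model of Section 2.1, condition on the number of clauses and on no clause repeating a variable. This event has probability at least $1/\mathrm{poly}(n)$. A statement holds *typically* if the probability that it fails while no clause repeats a variable is $O(e^{-2N})$.

Let $\mathbb E_r$ denote expectation over one uniform clause of class $r$. If the intensity of each possible clause $C$ is multiplied by $Z(C)>0$, then for any function $X$,
$$\ln\mathbb E\,e^{\sum_CX(C)}=\sum_rm_r\mathbb E_r[Z(e^X-1)]\le\sum_rm_r\mathbb E_r[Z(X+X^2e^{|X|})]. \tag{2}$$

Let $F$ be a set of at most $2TN$ variables, and let $\nu$ be the number of literals of a clause on $F$. Call the clause *live* if all its other literals are false at $x_0$. Let $D$ be its largest absolute contribution to $Q$ over the $2^\nu$ truth patterns of the literals on $F$, with the other literals evaluated at $x_0$. Then $D\le\sqrt{K/k}$, and for each constant $A$,
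$$\mathbb E_r[e^{A\nu}\mathbf 1_{\rm live}],\quad k\,\mathbb E_r[e^{A\nu}D^2],\quad k^{-K}\mathbb E_r[e^{A\nu}D]\ \le\ 2^{-k_r}e^{O(T)}. \tag{3}$$
To see this, condition on the variables of the clause and bound the maximum over patterns by the sum. Then use the fact that $\nu$ is binomial with mean $O(T)$.

Suppose we are also given $O(T/\eta')$ subsets of $F$, each of size $O(\eta'N)$. A clause *collides* if it has two literals on one of these subsets. A union bound over subsets and pairs of positions shows that restricting (3) to colliding clauses multiplies its right side by $\eta'$.

**Lemma 1** *Typically the following hold for all $x,x'$ in the ball.*

*(a) $|y_r(x_0)|\le\varepsilon$. If $x,x'$ are within distance $\eta N$, then $|y_r(x)-y_r(x')|=O(\varepsilon)$.*

*(b) $|Q(x)-\mathbb EQ|\le\varepsilon\sigma N$. At most $N$ of the flips available at $x$ raise $Q$ by more than $\varepsilon\sigma$.*

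*Proof.* The first claim is a Poisson tail bound with exponent $\Omega(\varepsilon^2LN)$. Next, $U_r(x)-U_r(x')$ is a difference of independent Poisson variables with a common mean $O(\eta\lambda LN)$. Its log moment generating function at $\kappa\varepsilon L/2$ is $O(\sqrt\eta L^3N)\le N$. So it exceeds $A\varepsilon\sigma N$ with probability at most $\exp(N-A\varepsilon^2L^2N/2)$. Since $\varepsilon^2L=T$, a large constant $A$ allows a union bound over pairs.

For (b), apply (2) and (3) with multiplier $\pm\kappa k^{1/4}$ to two mean-zero quantities. One is $Q(x)-\mathbb EQ$. The other is the sum, over a fixed set of $\lceil N\rceil$ variables, of the change in $Q$ when that variable alone is flipped at $x$; here $x$ replaces $x_0$ in (3). Both log moment generating functions are at most $N$. A deviation of $\varepsilon\sigma N$ thus has probability at most $2\exp(N-\varepsilon Lk^{1/4}N)$, and there are only $e^{O(TLN)}$ choices of $x$ and the set. ∎

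### 4.2 The Gain of a Greedy Flip

For a vector $y$ and $b\ge0$, put $u_r=1-\kappa y_r$ and $\xi_r=e^{\kappa bv_r}$. With primes denoting derivatives in $b$, define
$$H(y,b)=\lambda\sum_r\pi_r\big[u_r(\xi_r-1)+\xi_r^{-1}-1\big],$$
$$I(y,b)=bH'-H=\lambda\sum_r\pi_r\big[u_r\psi(\xi_r)+\psi(\xi_r^{-1})\big],$$
where $\psi(z)=z\ln z-z+1\ge0$.

Fix a large constant $B$, and let $\mathcal K=\{y:|y_r|\le B,\ u_r\ge1/B\text{ for all }r\}$. For $y\in\mathcal K$ and $b=O(1)$ we have $H''=\Theta(1)$ and $\partial H/\partial y_r=O(1)$. For all $b$ we have $I'=bH''$, and $I=\Omega(b^2)$ because $\psi(e^z)\ge z^2/2$ for $z\ge0$. Hence $I(y,b)=1$ has a unique solution $b(y)$, and $b(y)=\Theta(1)$. Put
$$G(y)=H'(y,b(y))=\min_{b>0}\frac{1+H(y,b)}b .$$
The minimum is attained at $b(y)$, so $G$ is $O(1)$-Lipschitz on $\mathcal K$.

**Lemma 2** *Typically, at every $x$ in the ball with $y(x)\in\mathcal K$, at least $LN$ variables occur in unsatisfied clauses and have gain at least $\sigma(G(y(x))-O(\varepsilon))$.*

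*Proof.* Fix $x$ and condition on the numbers $U_r(x)$. Apart from $Q$, the gain of a variable is $g=\sum_rv_r(\mathrm{make}_r-\mathrm{break}_r)$. Here $\mathrm{make}_r$ counts its occurrences in unsatisfied class $r$ clauses, and $\mathrm{break}_r$ counts the class $r$ clauses in which it supplies the only true literal.

The break counts are independent $\mathrm{Poisson}(\lambda\pi_rL)$ variables. The make counts are independent of them, and are distributed as independent $\mathrm{Poisson}(\lambda\pi_rLu_r)$ variables conditioned on their totals. We drop this conditioning at the cost of a factor $\mathrm{poly}(n)$. The gains $g$ are then independent, and $\ln\mathbb Ee^{bLg/\sigma}=LH(y,b)$.

Tilt the counts of one variable by $e^{bLg/\sigma}$, where $b=b(y)-\varepsilon$. Under the tilt, $g/\sigma$ has mean $H'(y,b)=G(y)-O(\varepsilon)$ and variance $O(1/L)$. With tilted probability at least $1/2$, it is within $O(L^{-1/2})$ of its mean and some make count is positive. The original probability of this event is at least
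$$\tfrac12e^{-LI(y,b)-O(\sqrt L)}\ge k^{-1}e^{\Omega(\varepsilon L)}\ge L^3/k .$$
By Chernoff's bound, at least $L^2N$ variables qualify, except with probability $e^{-L^2N}$. Take a union bound over the ball, and discard the at most $N$ variables excluded by Lemma 1(b). ∎

Since $T<L$, each of the first $TN$ flips of a greedy walk gains at least $\sigma(G(y)-O(\varepsilon))$, provided that the current $y$ is in $\mathcal K$.

### 4.3 Planting a Walk

Consider a walk $x_0,\dots,x_t$ with $t\le TN$, and a *target* assignment $x$ within distance $N$ of $x_t$. Cut the walk into blocks $j=0,\dots,J-1$ of $\lfloor\eta N\rfloor$ flips, the last possibly shorter. We use the following notation.

- $z_j$ is the assignment at the start of block $j$, and $z_J=x_t$.
- $V_j$ is the set of variables flipped in block $j$.
- $S_j\subseteq V_j$ is the set of variables flipped there for the first time.
- $\hat z_j$ is $z_j$ with all of $S_j$ flipped.

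The *record* lists the sets $V_j$, the assignments $z_j$, the target, and the vectors $y^j=y(z_j)$ for $j<J$. We consider only records with all $y^j\in\mathcal K$, and put $b_j=b(y^j)$. Let $S_J$ be the set of never-flipped variables on which $x$ differs from $x_0$, and put $b_J=0$. We use (3) with $F=S_0\cup\dots\cup S_J$. Note that $z_j$ agrees with $x_0$ on $S_j,\dots,S_J$.

Fix a record. For a class $r$ clause $C$, let $\chi_j$ and $\hat\chi_j$ indicate that $C$ is unsatisfied at $z_j$ and at $\hat z_j$. Define
$$\xi_j=e^{\kappa b_jv_r},\quad q_j=1-e^{-k_r|S_j|/n},\quad Z_j=\frac{\xi_j^{\,\chi_j-\hat\chi_j}}{(1+q_j(\xi_j-1))^{\chi_j}},\quad Z(C)=\prod_{j=0}^JZ_j .$$
The *planted formula* is the Poisson formula with intensities multiplied by $Z$. We write $\tilde{\mathbb E}$ for its expectation. Unless $C$ is live, $Z=1$. Since the $S_j$ are disjoint, $|\ln Z|=O(\kappa(\nu+T))$, and hence
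$$|Z-1|\le\kappa e^{O(\nu+T)}\mathbf 1_{\rm live}. \tag{4}$$

Only first flips are tilted. Part (b) of the next lemma shows that no pattern of repeated flips can make the planted formula too favorable to the target.

**Lemma 3** *Suppose that all $b_j\le\bar b$, and put $\xi=e^{\kappa\bar bv_r}$. Up to additive errors of at most $\kappa k^{-2/3}$,*

*(a) $2^{k_r}\mathbb E_r[Z-1]=\sum_jq_j(\xi_j^{-1}-1)$;*

*(b) $2^{k_r}\mathbb E_r[Z\cdot\mathbf 1\{C\text{ is unsatisfied at }x\}]\ge\xi^{-2}$.*

*Proof.* Only live clauses contribute, and only through their literals on $F$. Put $f=|F|/n$. The probability of being live with $\nu=i$ is $2^{i-k_r}\Pr[\mathrm{Bin}(k_r,f)=i]$. Given this event, the $i$ literals are independent and uniform on $F$.

Replace the binomial by $\mathrm{Poisson}(k_rf)$. By Le Cam's inequality the two laws are at $\ell_1$ distance at most $2k_rf^2=O(T^2/k)$. By Hölder's inequality their distance weighted by $e^{Ai}$ is at most $k^{-3/4}e^{O(T)}$. By (4), the replacement changes the integral of $Z-1$ over any event by at most $2^{-k_r}\kappa k^{-2/3}$.

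The new measure on live clauses is $2^{-k_r}e^{k_rf}$ times the law in which each of the $2|F|$ literals appears an independent $\mathrm{Poisson}(k_r/n)$ number of times. Being unsatisfied at $x$, or at $\hat z_j$, still has mass exactly $2^{-k_r}$. It therefore suffices to prove (a) and (b) without error in the new measure. Call a literal *initial* if it is true at $x_0$.

(a) Write $Z-1=\sum_jZ_0\cdots Z_{j-1}(Z_j-1)$. The $j$th term vanishes if $C$ has an initial literal on $S_{j+1}\cup\dots\cup S_J$. Otherwise there are two cases.

*Case 1: $C$ has no initial literal on $S_j$.* Then $Z_0,\dots,Z_{j-1}$ and $\chi_j$ depend only on the literals on $S_0,\dots,S_{j-1}$. If $\chi_j=0$, then $\hat\chi_j=0$ and $Z_j=1$. If $\chi_j=1$, then $\hat\chi_j=0$ with conditional probability $q_j$, so $Z_j$ has conditional mean 1. This case contributes nothing.

*Case 2: $C$ has an initial literal on $S_j$.* Then $Z_0=\dots=Z_{j-1}=1$ and $Z_j=\xi_j^{-\hat\chi_j}$. The clauses of this kind with $\hat\chi_j=1$ have mass $2^{-k_r}q_j$. This proves (a).

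(b) Condition on $C$ being unsatisfied at $x$. The literals false at $x$ still appear independently. Let $S'_j$ be the part of $S_j$ where $x$ differs from $x_0$. The initial literals of $C$ are exactly its literals on the sets $S'_j$. Let $\mu_j$ be the expectation of $Z_0\cdots Z_{j-1}$, given also that $C$ avoids $S'_j\cup\dots\cup S'_J$. Then $\mu_0=1$, and we need $\mu_{J+1}\ge\xi^{-2}$.

Let $\alpha$ and $\gamma$ be the probabilities that $C$ meets $S'_j$ and $S_j\setminus S'_j$, so that $q_j\le\alpha+\gamma$. In computing $\mu_{j+1}$ we are in Case 2 with probability $\alpha$, and then the product is at least $1/\xi$. Otherwise we are in Case 1. There the conditional mean of $Z_j$, given the literals on earlier sets, is either 1 or
$$\frac{1+\gamma(\xi_j-1)}{1+q_j(\xi_j-1)}\ge\frac1{1+\alpha(\xi-1)} .$$
Thus $\mu_j\ge\xi^{-2}$ implies
$$\mu_{j+1}\ge\frac\alpha\xi+\frac{(1-\alpha)\xi^{-2}}{1+\alpha(\xi-1)}=\xi^{-2}\left(1+\frac{\alpha^2\xi(\xi-1)}{1+\alpha(\xi-1)}\right)\ge\xi^{-2},$$
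and (b) follows by induction. ∎

The planted formula ignores $Q$ and the order of flips within a block. We now bound the effect of this. For a walk with the recorded $V_j$ and $z_j$, let $\Gamma_j$ be the total gain of the first flips in block $j$. Put
$$Y=\max\ \kappa\sum_{j<J}b_j\Big(\Gamma_j-\sum_rv_r\big(U_r(z_j)-U_r(\hat z_j)\big)\Big),$$
where the maximum is over all such walks, greedy or not.

**Lemma 4** *$\tilde{\mathbb E}\,e^{2Y}\le e^{O(TN)}$.*

*Proof.* For a fixed walk, write the maximized expression as $\kappa\sum_C(X^1(C)+X^2(C))$, where $X^2$ is the contribution of $Q$. Both functions have mean zero under $\mathbb E_r$, since the expected charge of a random clause is the same at every assignment.

Each variable has at most one first flip, so $|X^1|=O(\nu)\mathbf 1_{\rm live}$ and $|X^2|=O(\nu D)$. If $C$ has at most one literal on $V_j$, its two contributions to $X^1$ in block $j$ cancel. So $X^1$ vanishes unless $C$ collides for the sets $V_j$. Let $Y_i$ be the maximum of $\kappa\sum_CX^i(C)$ over the walks. By Cauchy–Schwarz it suffices to show $\tilde{\mathbb E}e^{4Y_i}\le e^{O(TN)}$ for $i=1,2$.

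Cut each block into at most $h$ pieces of at most $\lceil\eta N/h\rceil$ flips. Take $h=\lceil\sqrt\lambda\rceil$ for $i=1$ and $h=k^{K+1}$ for $i=2$, and put $p=1+\ln h=O(L)$. A *refinement* lists the variables flipped in each piece and the assignment at its end. Given the record, each piece has at most $(2eh)^{\lceil\eta N/h\rceil}$ descriptions. So there are $e^{O(pTN)}$ refinements.

Two walks with the same refinement give the same $X^i(C)$ unless $C$ collides for the pieces. Let $X_0$ be the function $X^i$ of one such walk. Then all of them satisfy $X^i\le\bar X:=X_0+X_*$. Here $X_*\ge0$ is supported on clauses colliding for the pieces, and is $O(\nu)\mathbf 1_{\rm live}$ or $O(\nu D)$ respectively.

Put $\theta=4p\kappa$. In both cases $\theta|\bar X|=O(\nu)$. By (2) and $\mathbb E_rX_0=0$,
$$\ln\tilde{\mathbb E}e^{\theta\sum_C\bar X}\le\sum_rm_r\Big(\theta\,\mathbb E_r\big[|Z-1||X_0|\big]+\theta\,\mathbb E_r[ZX_*]+\theta^2\,\mathbb E_r\big[Z\bar X^2e^{O(\nu)}\big]\Big).$$
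By (3) and (4), the three expectations are at most $2^{-k_r}e^{O(T)}$ times

- $\kappa\eta$, $\ \eta/h\le\kappa\eta$, and $\eta$, when $i=1$;
- $\kappa k^{-1/2}$, $\ k^{-1}\le\kappa k^{-1/2}$, and $k^{-1}$, when $i=2$.

The right side is therefore at most $L^3e^{O(T)}(\eta+k^{-1/2})N\le N$. Summing over refinements gives $\tilde{\mathbb E}e^{4pY_i}\le e^{O(pTN)}$. Jensen's inequality finishes the proof. ∎

Define $\bar y_r(b)=(1-e^{-2\kappa bv_r})/\kappa$.

**Lemma 5** *Fix $\bar b=\Theta(1)$. Typically, the following holds for every greedy walk $x_0,\dots,x_t$ with $t\le TN$ such that $y(x_s)\in\mathcal K$ and $b(y(x_s))\le\bar b$ for all $s<t$. If $x$ is at distance $dN$ from $x_t$, where $d\le1$, then for all $r$,*
$$y_r(x)\le\bar y_r(\bar b)+O\big(\sqrt{\varepsilon T+d}\big).$$

*Proof.* We first count the records with given $d$ and with exactly $M$ flipped variables. There are $\binom nM\le e^{LM+N}$ choices of these variables. Given them, each of the at most $2T/\eta$ blocks has at most $(2eT/\eta)^{\eta N}$ descriptions. There are at most $e^{dLN+N}$ targets, and $\mathrm{poly}(n)$ choices of the vectors $y^j$. The total is at most
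$$\exp\big(LM+dLN+O(\varepsilon TLN)\big). \tag{5}$$

Fix a record. Let $\mathcal E$ be the event that the conclusions of Lemmas 1 and 2 hold and that some walk as in the statement has this record. The likelihood ratio of the planted formula to the original one is
$$\Lambda=e^{-\sum_rm_r\mathbb E_r[Z-1]}\prod_CZ(C).$$
Apply Lemma 3(a), whose error contributes $O(\sigma Nk^{-2/3})\le N$ because $\lambda\le k$. Use also $\ln(1+z)\le z$ and the estimates
$$\bar U_rq_j=\lambda\pi_rL|S_j|(1+O(\eta)),\qquad u_r(z_j)(\xi_j-1)+\xi_j^{-1}-1=O(\kappa^2).$$
On $\mathcal E$ we obtain
$$\ln\Lambda\ge\sum_{j<J}\Big(\kappa b_j\sum_rv_r\big(U_r(z_j)-U_r(\hat z_j)\big)-L|S_j|H(y^j,b_j)\Big)-O(N).$$
By Lemmas 1(a) and 2, $\Gamma_j\ge\sigma|S_j|(G(y^j)-O(\varepsilon))$. Since $\kappa\sigma=L$ and $b_jG(y^j)-H(y^j,b_j)=1$, it follows that on $\mathcal E$,
$$\ln\Lambda\ge LM-O(\varepsilon TLN)-Y. \tag{6}$$

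Let $\mathcal D$ be the event $y_r(x)>\bar y_r(\bar b)+A\sqrt{\varepsilon T+d}$. In the planted formula $U_r(x)$ is Poisson, and by Lemma 3(b) its mean is at least $\bar U_r(1-\kappa\bar y_r(\bar b)-\kappa k^{-2/3})$. Since $\kappa^2\bar U_r=\Theta(LN)$, the Poisson lower tail bound gives $\mathcal D$ planted probability $\exp(-\Omega(A^2(\varepsilon T+d)LN))$. By (6), Cauchy–Schwarz and Lemma 4,
$$\Pr[\mathcal E\cap\mathcal D]=\tilde{\mathbb E}[\Lambda^{-1}\mathbf 1_{\mathcal E\cap\mathcal D}]\le\exp\big(-LM+O(\varepsilon TLN)-\Omega(A^2(\varepsilon T+d)LN)\big).$$
Multiply by (5), and sum over $M$, $d$ and $r$. For a large constant $A$ the result is at most $e^{-2N}$. ∎

### 4.4 The Value Reached

Since $\lambda>1$, equation (1) has a unique solution $\beta$. We can now prove the main theorem.

**Theorem 1** *Fix a light potential and an initial assignment $x_0$. With probability at least $1-e^{-n/k}$ over the formula of Section 2.1, every greedy walk $x_0,\dots,x_t$ with $t\le(n/k)(\ln k)^{1/4}$ satisfies the following for all $r$.*

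*(a) If $x$ is within distance $dN$ of $x_t$, where $0\le d\le1$, then $u_r(x)\ge e^{-2\beta v_r}-O(\kappa\sqrt d)-o(\kappa)$.*

*(b) $u_r(x_t)\le e^{-2\beta v_r}+O(\kappa e^{-t/N})+o(\kappa)$.*

*(c) Local search with cutoff halts within this number of flips, and its output has $u_r=e^{-2\beta v_r}+o(\kappa)$.*

*Proof.* Put $b^*=\beta/\kappa$ and $y^*=\bar y(b^*)$. By (1), $1/K\le b^*\le K\kappa^{-1}\ln\frac1{1-\kappa}$. So $b^*=\Theta(1)$, because $\lambda\ge\lambda_0$. Direct substitution gives
$$I(\bar y(b),b)=\lambda\sum_r\pi_r(1-e^{-\kappa bv_r})^2,\qquad H'(\bar y(b),b)=0. \tag{7}$$
Hence $b(y^*)=b^*$ and $G(y^*)=0$.

Put $\rho=L^{-1/20}$, $y^+=\bar y(b^*+\rho)$ and $\mathcal K'=\{y:-B\le y_r\le y_r^+\text{ for all }r\}$. Put $c_r=\pi_rv_r/a_r$ and $P^*=\sum_rc_ry^*_r$. Choose $B$ so that $\mathcal K'\subseteq\mathcal K$ and $B\ge(P^*+2)/c_r$ for all $r$. We need two facts about points $y\in\mathcal K'$.

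First, $I$ decreases in each $y_r$, and the sum in (7) has derivative $\Theta(1)$ near $b^*$. So $I(y,b^*+\rho)\ge1+\Omega(\rho)$. Since $I'=O(1)$, there is a constant $c>0$ with
$$b(y)\le\bar b:=b^*+\rho-c\rho . \tag{8}$$

Second, $\xi_r-1\ge\kappa bv_r$ gives $H(y,b)\ge H(y^+,b)+b\sum_r\pi_rv_r(y_r^+-y_r)$ for all $b$. Since $a_r\ge1$ and $G(y^+)=O(\rho)$,
$$G(y)\ge\sum_rc_r(y_r^+-y_r)-O(\rho). \tag{9}$$

Assume the conclusions of Lemmas 1, 2 and 5. Let $\Psi(x)$ be the expected potential minus the potential at $x$, divided by $\sigma N$. By Lemma 1(b), $\Psi(x)=\sum_rc_ry_r(x)+O(\varepsilon)$. So the gap $g_s=P^*-\Psi(x_s)$ satisfies
$$g_s=\sum_rc_r\big(y_r^+-y_r(x_s)\big)+O(\rho). \tag{10}$$

We show by induction that $y(x_t)\in\mathcal K'$. For $t=0$ this follows from Lemma 1(a). Suppose it holds at all earlier steps. By (8) and Lemma 5,
$$y_r(x_t)\le\bar y_r(\bar b)+O(L^{-1/16})\le y_r^+,$$
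since $y_r^+-\bar y_r(\bar b)=\Omega(\rho)$. By Lemma 2, (9) and (10), we have $g_{s+1}\le g_s-(g_s-O(\rho))/N$ for $s<t$. Therefore
$$g_t\le(P^*+1)e^{-t/N}+O(\rho). \tag{11}$$
All terms of the sum in (10) are nonnegative, so each is at most $P^*+2$. This gives $y_r(x_t)\ge-B$ and completes the induction.

Part (a) now follows from Lemma 5, and part (b) from (10) and (11).

For (c), each flip raises $\Psi$ by at least $\delta/N$, while $\Psi$ stays between $-1$ and $P^*+1$. So the search halts within $O(N/\delta)<TN$ flips. At its output, Lemma 2 gives $G(y)\le\delta+O(\varepsilon)$. By (9), $y_r=y^*_r+O(\delta+\rho)$ for all $r$. ∎

Put $\omega_r=w_r/a_r$ and, with $\beta$ as in (1),
$$\mathrm{loss}(v)=\frac{\sum_r\pi_r\omega_re^{-2\beta v_r}}{\sum_r\pi_r\omega_r}.$$
Theorem 1 has the following consequences.

- Local search with cutoff has loss $\mathrm{loss}(v)+o(\kappa)$. By a union bound, so does the best of $e^{n/2k}$ restarts chosen independently of the formula.
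- OLS without cutoff and tabu search return assignments of loss at most $\mathrm{loss}(w)+o(\kappa)$. In their first $TN$ flips they see none of loss below $\mathrm{loss}(w)-o(\kappa)$.
- For unweighted exact $k$-SAT, $\mathrm{loss}(v)=(1-\kappa)^2$. At the threshold density $2^k\ln2$, OLS and NOLS with cutoff both leave a fraction $2^{-k}\big(1-(2+o(1))\sqrt{(\log_2k)/k}\big)$ of the clauses unsatisfied.

## 5 Comparison of the Algorithms

With one class of clauses, all light potentials tie to leading order. With more than one they separate.

**Theorem 2** *Let $\lambda>1$, and let $\tau>0$ solve $\lambda\sum_r\pi_r\big(\frac{\tau\omega_r}{1+\tau\omega_r}\big)^2=1$.*

*(a) Over positive vectors, $\mathrm{loss}(v)$ is minimized exactly by the positive multiples of $v_r^{\rm opt}=\ln(1+\tau w_r/a_r)$. A light potential attains the minimum.*

*(b) If the lengths are all equal and the weights are not, or the weights are all equal and the lengths are not, then $\mathrm{loss}(w)>\mathrm{loss}(v^{\rm opt})$.*

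*(c) For exact $k$-SAT with weights uniform in $\{1,\dots,W\}$,*
$$\lim_{\lambda\downarrow1}\frac{\mathrm{loss}(w)}{\mathrm{loss}(v^{\rm opt})}=1+\frac12+\dots+\frac1W .$$

*Proof.* (a) Put $s_r=e^{-\beta v_r}$. By (1), $\sum_r\pi_r(1-s_r)^2$ is the same for every $v$. So we may minimize $\sum_r\pi_r(\tau\omega_rs_r^2+(1-s_r)^2)$ instead. Its unique unconstrained minimizer is $s_r=1/(1+\tau\omega_r)$, which satisfies (1) by the choice of $\tau$. The number $v_r^{\rm opt}/\ln(1+\tau)$ lies between 1 and $\omega_r$. Charging it for unsatisfied clauses, and nothing for satisfied ones, gives a light potential.

(b) Equality would force $a_r(e^{\beta w_r}-1)/w_r=\tau$ for all $r$. The left side is strictly increasing in both $a_r$ and $w_r$.

(c) Let $w_r=r$, and let $h_W$ be the harmonic sum. As $\lambda\downarrow1$, equation (1) forces all $s_r\to0$ and $\sum_rs_r\sim S:=W(\lambda-1)/2$. For $v=w$ we have $s_r=s_1^r$, so $\sum_rrs_r^2\sim S^2$. For $v=v^{\rm opt}$ we have $s_r\sim S/(rh_W)$, so $\sum_rrs_r^2\sim S^2/h_W$. ∎

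For fixed $\lambda$ these losses do not depend on $k$. By Theorem 1, the gaps are therefore realized by the algorithms with cutoff as $k\to\infty$. Equation (1) acts as a budget shared by the classes. OLS spends too much of it on heavy clauses, whose violations it makes exponentially rare in the weight, while the optimal rate is inverse quadratic.

We next consider high density. Write $\langle v,v'\rangle=\sum_r\pi_rv_rv'_r$, and let $\|\cdot\|$ be the associated norm. The *advantage* of an assignment is one minus its loss.

**Theorem 3** *Let $\lambda\to\infty$ with $\lambda\le k$. With probability at least $1-e^{-n/k}$, local search with a light potential and cutoff has advantage*
$$(2+o(1))\,\kappa\,\frac{\langle\omega,v\rangle}{\|v\|\,\langle\omega,\mathbf 1\rangle}.$$
*Among these algorithms NOLS is asymptotically the best, and it strictly beats OLS unless all lengths are equal. There are unweighted models with $R$ lengths in which the ratio of their advantages is arbitrarily close to $\sqrt R$.*

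*Proof.* Since $\beta=O(\kappa)$, equation (1) gives $\beta=(1+O(\kappa))\kappa/\|v\|$. The formula follows from Theorem 1(c). By Cauchy–Schwarz it is maximized exactly when $v$ is proportional to $\omega$. NOLS has $v=(1+o(1))\omega$. OLS has $v=w$, which is proportional to $\omega$ only if all $a_r$ are equal.

For the last claim take $w_r=1$, $a_r=A^r$ and $\pi_r$ proportional to $a_r^2$. The limiting ratio is
$$\frac{\|\omega\|\,\|w\|}{\langle\omega,w\rangle}=\frac{\sqrt{R\sum_ra_r^2}}{\sum_ra_r},$$
which tends to $\sqrt R$ as $A\to\infty$. ∎

Finally we consider the hybrid method of [5] and [15].

**Theorem 4** *Take a light potential for which the angle between $v$ and $w$ is bounded away from zero. Run local search with this potential and cutoff. Then run OLS or tabu search from its output. With probability at least $1-e^{-n/k}$, the result has loss at most $\mathrm{loss}(v)-\Omega(\kappa)$.*

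*Proof.* Let $H_w$ and $G_w$ be the functions of Section 4.2 for the oblivious potential. Let $b^*$, $y^*$ and $s_r=e^{-\beta v_r}$ belong to the first phase. With $\xi_r=e^{\kappa bw_r}$, equation (1) gives, for $b=\Theta(1)$,
$$1+H_w(y^*,b)=\lambda\sum_r\pi_r\frac{(s_r\xi_r-1)^2}{\xi_r}=\Theta\big(\|bw-b^*v\|^2\big)=\Omega(1).$$

Let $d>0$ be a small constant, and consider the first $dN$ flips of OLS. By Theorem 1(a), $y_r\le y_r^*+O(\sqrt d)+o(1)$ throughout. The loss does not increase, so each $y_r$ is also bounded below by a constant. Thus $y\in\mathcal K$ for a suitable $B$ independent of $d$.

Since $H_w$ is decreasing and Lipschitz in each $y_r$, we get $G_w(y)\ge\Omega(1)-O(\sqrt d)-o(1)$. This is $\Omega(1)$ for small $d$. By Lemma 2 for the oblivious potential, each of these $dN$ flips exists and gains $\Omega(\sigma)$. The loss falls by $\Omega(\sigma N/(\lambda LN))=\Omega(\kappa)$. Tabu search begins with OLS and returns an assignment at least as good. ∎

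Theorem 4 applies to $v^{\rm opt}$ in Theorem 2(b) at fixed $\lambda$, and to NOLS with unequal lengths in Theorem 3. In both settings the methods with cutoff are strictly ordered: the hybrid is best, non-oblivious search is second, and oblivious search is last. Tabu search without the non-oblivious start does no better than oblivious search, to leading order, during its first $TN$ flips.

## 6 Future Work

The first problem is to remove the limit on the number of flips. Our count of records loses a small amount of entropy per flip, and these losses accumulate. We expect (1) to describe OLS run to an exact local optimum, at least when ties are broken at random, but we have not proved this. We also do not know whether a potential that is not light can beat $v^{\rm opt}$.

Theorem 4 shows that changing the potential once can beat every fixed light potential. What is the best schedule of potentials? The values $e^{-2\beta w_r}$ reached by OLS have the form of Boltzmann factors, which suggests that simulated annealing stalls at the same point. If so, a deterministic non-oblivious search would beat it on weighted random formulas. Finally, the case $k=3$ remains open.
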